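\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{A Direct Proof of the Risk-Sensitive Mean-Field\\ Maximum Principle under Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the stochastic maximum principle of Djehiche and Tembine for risk-sensitive control of partially observed diffusions of mean-field type. As in their work, the state is scalar, the diffusion coefficients are uncontrolled, the control set need not be convex, and the data are bounded with bounded continuous first derivatives. We make the sign of the risk index explicit and correct a transposed product in the printed Hamiltonian; an example shows that this correction is necessary.
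\end{abstract}

\section{Introduction}

When the coefficients of a control problem depend on the mean of the state, optimal controls are usually described by a stochastic maximum principle (SMP). For expected additive costs such principles were obtained in \cite{AD,BDL}, among others. For exponential, or risk-sensitive, costs, Djehiche, Tembine and Tempone \cite{DTT} extended the SMP of Lim and Zhou \cite{LZ} to mean-field dynamics.

Djehiche and Tembine \cite{DT} then treated the case where the controller sees only a noisy observation of the state. They adjoin the likelihood ratio $\rho$ and the accumulated cost to the state, and invoke the mean-field SMP of \cite{AD,BDL} together with the partially observed SMP of \cite{Tang}. The three resulting adjoint equations are solved by the theory of mean-field backward SDEs \cite{BLP}, and one of them is removed with the help of a quadratic backward SDE from \cite{EH}. Most of the analysis lies in the quoted results, which are applied to a system whose diffusion coefficient has an unbounded derivative.

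Related risk-sensitive problems are studied in \cite{ML,LS} (we have not had access to the text of \cite{ML}), and other partially observed mean-field models in \cite{BLM,NY,XY,AMM}. The recent papers \cite{XY,AMM} concern risk-neutral costs and allow features absent here, such as counting observations or controlled diffusion coefficients. Both go through variational equations for the state and the likelihood.

Our aim is to prove the theorem of \cite{DT} from textbook stochastic calculus alone. We quote no SMP and no existence theorem for backward SDEs, and we use no variational equation, no additional cost state, no quadratic backward SDE and no second derivatives of the data. Three observations make this possible.
\begin{enumerate}
\item In the variables $(\log\rho,x)$ the coefficients and their derivatives are bounded, so a single contraction argument produces the adjoint process with all its moments.
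\item To first order, the increment of the exponential cost is the increment of its exponent, averaged against a fixed weight.
\item Once the relation $m=E[\rho x]$ is given a deterministic Lagrange multiplier, It\^o's product rule writes this average exactly as an increment of the Hamiltonian plus two first-order Taylor remainders.
\end{enumerate}

These devices have precedents. Comparing two costs directly through the Hamiltonian goes back to Rozonoer \cite{Roz}. The closest stochastic argument we know is that of Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite[Lemma 2.3]{KSS}, for fully observed risk-neutral problems without mean-field terms. Logarithms of weights are used in \cite{KX}, multipliers for the mean in \cite{XX}, and the $L^k$ contraction on short intervals in \cite[Section 5]{EPQ}. The normalization of the adjoint process by the martingale $v^\theta$ below comes from \cite{DTT,DT}, following \cite{LZ}. What we add is their combination into a complete elementary proof.

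Section \ref{sec:statement} describes the model and states the theorem, and Section \ref{sec:proof} proves it. Section \ref{sec:example}, which is not needed for the proof, shows why a misprint in the Hamiltonian of \cite{DT} has to be corrected.

\section{Statement of the problem}\label{sec:statement}

Fix $T>0$ and a risk index $\theta\neq0$. Let $B=(Y,W)^*$ be a two-dimensional Brownian motion on $(\Omega,\cF,\PP)$, where $*$ denotes transposition. Write $\FF=(\cF_t)$ and $\FF^Y=(\cF^Y_t)$ for the augmented filtrations of $B$ and $Y$. We use the reference probability formulation of \cite[(8)--(9)]{DT}. Its data are real Borel functions $b(t,x,m,u)$, $f(t,x,m,u)$, $\sigma(t,x,m)$, $\alpha(t,x,m)$, $\beta(t,x)$, $h(x,m)$ and a point $x_0\in\R$. Put $c:=b-\alpha\beta$.

\medskip
$(i)$ The control set $U$ is any non-empty subset of $\R$. The class $\cU$ of admissible controls consists of the $\FF^Y$-progressive $U$-valued processes with $E\int_0^T|u(t)|^2dt<\infty$.

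\medskip
$(ii)$ For $u\in\cU$, the state $(\rho,x)=(\rho^u,x^u)$ and its mean $m=m^u$ solve
\begin{equation}\label{state}
\left\{\begin{aligned}
d\rho(t)&=\rho(t)\beta(t,x(t))\,dY_t,\\
dx(t)&=c(t,x(t),m(t),u(t))\,dt+\alpha(t,x(t),m(t))\,dY_t+\sigma(t,x(t),m(t))\,dW_t,\\
m(t)&=E[\rho(t)x(t)],\qquad \rho(0)=1,\quad x(0)=x_0.
\end{aligned}\right.
\end{equation}

$(iii)$ A control is optimal if it minimizes over $\cU$ the cost $J^\theta(u):=E[\psi^u]$, where
\[
\psi^u:=\rho(T)\exp\Big(\theta\int_0^Tf(t,x(t),m(t),u(t))\,dt+\theta h(x(T),m(T))\Big).
\]

Under the probability $\rho^u(T)\,d\PP$, the processes $W$ and $\widetilde W:=Y-\int_0^\cdot\beta\,dt$ are independent Brownian motions. The signal then obeys $dx=b\,dt+\sigma\,dW+\alpha\,d\widetilde W$, has mean $m$, and is observed through $dY=\beta\,dt+d\widetilde W$.

\begin{assumption}\label{ass}
Each of $b,\sigma,\alpha,\beta,f,h$ is differentiable in $(x,m)$. Each, along with its first derivatives in $(x,m)$, is bounded and is continuous in $(x,m,u)$.
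\end{assumption}

This is Assumption 1 of \cite{DT} without the requirement of second derivatives. We shall see in Section \ref{sec:log} that it gives \eqref{state} a unique strong solution.

For $p,\ell\in\R^2$ and $q\in\R^{2\times2}$, the risk-sensitive Hamiltonian is
\begin{equation}\label{ham}
\begin{aligned}
H^\theta(t,\rho,x,m,u,p,q,\ell):={}&c\,p_2-f+\rho\beta\,(q_{11}+\theta p_1\ell_1)\\
&+\alpha\,(q_{21}+\theta p_2\ell_1)+\sigma\,(q_{22}+\theta p_2\ell_2),
\end{aligned}
\end{equation}
the coefficients being evaluated at $(t,x,m,u)$. Fix $\bar u\in\cU$, let $(\bar\rho,\bar x,\bar m)$ be the corresponding solution of \eqref{state}, and set
\[
\psi:=\psi^{\bar u},\qquad \kappa:=E[\psi\,h_m(T)].
\]
Subscripts $\rho,x,m$ denote partial derivatives. A function shown with its time argument only is evaluated along $\bar u$ and the associated processes. The adjoint equations, for the unknowns $(\hat p,\hat q,v^\theta,\ell)$, are
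\begin{equation}\label{adj}
\left\{\begin{aligned}
d\hat p(t)&=-\left\{\begin{pmatrix}H^\theta_\rho(t)\\ H^\theta_x(t)\end{pmatrix}
+\frac{E[v^\theta(t)H^\theta_m(t)]}{v^\theta(t)}\begin{pmatrix}\bar x(t)\\ \bar\rho(t)\end{pmatrix}\right\}dt
+\hat q(t)\big(dB_t-\theta\ell(t)\,dt\big),\\
\hat p(T)&=-\begin{pmatrix}(\theta\bar\rho(T))^{-1}\\ h_x(T)\end{pmatrix}
-\frac{\kappa}{\psi}\begin{pmatrix}\bar x(T)\\ \bar\rho(T)\end{pmatrix},\\
dv^\theta(t)&=\theta v^\theta(t)\langle\ell(t),dB_t\rangle,\qquad v^\theta(T)=\psi.
\end{aligned}\right.
\end{equation}
We look for $\FF$-adapted solutions with
\begin{equation}\label{bounds}
E\Big[\sup_{t\le T}|\hat p(t)|^2+\sup_{t\le T}|v^\theta(t)|^2+\int_0^T\big(|\hat q(t)|^2+|\ell(t)|^2\big)dt\Big]<\infty.
\end{equation}

\begin{lemma}\label{lem:adj}
Under Assumption \ref{ass}, for every $\theta\ne0$ and $\bar u\in\cU$, the system \eqref{adj}--\eqref{bounds} has exactly one solution. The process $v^\theta$ is a strictly positive, uniformly integrable martingale.
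\end{lemma}

Thus $d\PP^\theta:=(v^\theta(T)/v^\theta(0))\,d\PP$ is a probability equivalent to $\PP$; its expectation is written $E^\theta$. For $u\in U$, put
\[
\delta H^\theta(t,u):=H^\theta\big(t,\bar\rho(t),\bar x(t),\bar m(t),u,\hat p(t),\hat q(t),\ell(t)\big)-H^\theta(t).
\]

\begin{theorem}[Risk-sensitive maximum principle]\label{thm}
Suppose that Assumption \ref{ass} holds, that $\theta>0$, and that $\bar u$ is optimal. Then \eqref{adj}--\eqref{bounds} has a unique solution, and for almost every $t$, $\PP^\theta$-almost surely,
\begin{equation}\label{VI}
E^\theta\big[\delta H^\theta(t,u)\,\big|\,\cF^Y_t\big]\le0\qquad\text{for all }u\in U.
\end{equation}
If $\theta<0$ and $\bar u$ minimizes $J^\theta$, the same holds with the inequality reversed.
\end{theorem}

\begin{remark}\label{rem}
This is Theorem 1 of \cite{DT}, with two points made precise. First, the condition $\theta>0$ appears there in the proof rather than in the statement. Second, \eqref{ham} is built from the matrix $q+\theta p\ell^*$, whereas \cite[(12), (14)]{DT} print $q+\theta\ell p^*$, so that $\alpha$ multiplies $q_{21}+\theta p_1\ell_2$. This is a misprint: the transformation which defines $H^\theta$ in their proof, \cite[(46), (63)]{DT}, yields \eqref{ham}. The two versions give the same theorem when $\alpha$ depends on $t$ alone. In general the printed one is false, as Section \ref{sec:example} shows.
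\end{remark}

\section{Proof of the main result}\label{sec:proof}

Assumption \ref{ass} is in force throughout; optimality of $\bar u$ is used only in Section \ref{sec:smp}. Constants $C$ may depend on the data and on an exponent $k$, but not on the control.

Write $\|\cdot\|_k$ for the norm of $L^k(\PP)$. Let $\cS^k$ be the space of continuous adapted processes $y$ with finite norm $\|\sup_t|y(t)|\|_k$, and $\cH^k$ that of progressive processes $z$ with finite norm $\|(\int|z|^2dt)^{1/2}\|_k$. Let $\cS$ and $\cH$ be their intersections over $1<k<\infty$.

We use martingale representation in the following form. Let $1<k<\infty$ and $I=[t_0,t_1]$. Suppose that $\xi$ is $\cF_{t_1}$-measurable, $g$ is a given progressive process, and $|\xi|+\int_I|g|\,dt\in L^k$. Then exactly one pair $(y,z)\in\cS^k\times\cH^k$ on $I$ satisfies $dy=-g\,dt+z\,dB$ and $y(t_1)=\xi$, and
\begin{equation}\label{MR}
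\|y\|_{\cS^k}+\|z\|_{\cH^k}\le C\,\Big\||\xi|+\int_I|g|\,dt\Big\|_k,
\end{equation}
with $C$ independent of $I$. Indeed, $z$ is the integrand representing the martingale $E[\xi+\int_Ig\,ds\,|\,\cF_t]$, and \eqref{MR} follows from the Doob and Burkholder--Davis--Gundy inequalities \cite[Chapters II, IV, V]{RY}.

\subsection{The state and the adjoint in logarithmic variables}\label{sec:log}

Put $r:=\log\rho$, $R:=(r,x)^*$ and $\phi(R):=e^rx$. Then \eqref{state} is equivalent to
\begin{equation}\label{logstate}
dR=A\,dt+\Sigma\,dB,\qquad m(t)=E[\phi(R(t))],\qquad R(0)=(0,x_0)^*,
\end{equation}
where
\[
A(t,x,m,u):=\begin{pmatrix}-\beta^2/2\\ c\end{pmatrix},\qquad
\Sigma(t,x,m):=\begin{pmatrix}\beta&0\\ \alpha&\sigma\end{pmatrix}
\]
are bounded and have bounded derivatives in $(x,m)$. Boundedness alone gives, by Doob's inequality for exponential martingales,
\begin{equation}\label{moments}
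E\Big[\exp\Big(k\sup_{t\le T}|R(t)|\Big)\Big]\le C\qquad\text{for each }k<\infty,
\end{equation}
for every solution of \eqref{logstate} and every Picard iterate. Since $|\nabla\phi(R)|\le e^{2|R|}$, the Cauchy--Schwarz inequality shows that any two processes obeying \eqref{moments} satisfy
\begin{equation}\label{lip}
\big|E[\phi(R(t))]-E[\phi(R'(t))]\big|\le C\|R(t)-R'(t)\|_2.
\end{equation}
Hence the usual Picard iteration and Gronwall's lemma give a unique strong solution.

Define
\[
v(t):=E[\psi\,|\,\cF_t].
\]
As $f,h$ are bounded and $\bar\rho$ is a martingale, $\bar\rho/C\le v\le C\bar\rho$. So $\bar\rho$, $v$ and their reciprocals lie in $\cS$, by \eqref{moments}.

Write $\eta:=(R,m)\in\R^3$. For processes $p$ and $q$ with values in $\R^2$ and $\R^{2\times2}$, set
\[
K(t,\eta,u):=\langle A(t,x,m,u),p(t)\rangle+\tr\big(\Sigma^*(t,x,m)q(t)\big)-v(t)f(t,x,m,u).
\]
We shall work with the linear equation
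\begin{equation}\label{logadj}
\left\{\begin{aligned}
dp(t)&=-\big\{K_R(t)+\lambda(t)\nabla\phi(\bar R(t))\big\}dt+q(t)\,dB_t,\qquad\lambda(t):=E[K_m(t)],\\
p(T)&=-\psi\,\big(1/\theta,\,h_x(T)\big)^*-\kappa\nabla\phi(\bar R(T)).
\end{aligned}\right.
\end{equation}
Here $K_R=(0,K_x)^*$ and $\nabla\phi(\bar R)=(\bar\rho\bar x,\bar\rho)^*$.

\begin{lemma}\label{lem:log}
For each $1<k<\infty$, equation \eqref{logadj} has a unique solution in $\cS^k\times\cH^k$. This solution belongs to $\cS\times\cH$, and $\lambda\in L^2(0,T)$.
\end{lemma}

\begin{proof}
The terminal value is in $L^k$. The expression in braces has the form $g_0+g[p,q]$, where $g_0\in\cH$, the map $g$ is linear, and
\[
|g[p,q](t)|\le C\big(\zeta(t)+N\,E[\zeta(t)]\big),\qquad \zeta:=|p|+|q|,\quad N:=\sup_t|\nabla\phi(\bar R(t))|\in L^k.
\]
On an interval $I$ of length $|I|\le1$ it follows that
\[
\Big\|\int_I|g[p,q]|\,dt\Big\|_k\le C(1+\|N\|_k)\Big\|\int_I\zeta\,dt\Big\|_k
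\le C|I|^{1/2}\big(\|p\|_{\cS^k}+\|q\|_{\cH^k}\big).
\]
Fix a terminal value in $L^k$ at the right end of $I$, and map $(p,q)$ to the solution $(y,z)$ of $dy=-(g_0+g[p,q])\,dt+z\,dB$. By \eqref{MR}, this is a contraction once $|I|$ is below a threshold independent of the terminal value. Solving backwards over finitely many such intervals gives existence and uniqueness. The spaces decrease with $k$, so the solution does not depend on $k$. Finally, $|\lambda(t)|^2\le CE[\zeta(t)^2+v(t)^2]$.
\end{proof}

\subsection{An intermediate expansion of the cost}

Let $(p,q)$ be the solution of \eqref{logadj}, and put $\delta K(t,u):=K(t,\bar\eta(t),u)-K(t)$.

\begin{proposition}\label{prop}
Fix $\tau\in[0,T)$. For small $\eps>0$, let $u^\eps\in\cU$ agree with $\bar u$ outside $I_\eps:=[\tau,\tau+\eps]$. Then, as $\eps\downarrow0$,
\[
J^\theta(u^\eps)-J^\theta(\bar u)=-\theta\,E\int_{I_\eps}\delta K(t,u^\eps(t))\,dt+o(\eps).
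\]
\end{proposition}

\begin{proof}
The prefix $\Delta$ denotes the value along $(\eta^{u^\eps},u^\eps)$ minus the value along $(\bar\eta,\bar u)$, with $p,q,v,\psi,\lambda,\kappa$ held fixed.

\medskip\noindent
\emph{Step 1: removing the exponential.} We have $|\Delta A|+|\Delta f|\le C(|\Delta\eta|+\one_{I_\eps})$ and $|\Delta\Sigma|\le C|\Delta\eta|$. It\^o's isometry and \eqref{lip} give $\|\Delta R(t)\|_2^2\le C\eps^2+C\int_0^t\|\Delta R(s)\|_2^2\,ds$. By Gronwall's lemma and \eqref{lip},
\begin{equation}\label{stab}
\sup_{t\le T}\|\Delta\eta(t)\|_2\le C\eps.
\end{equation}
Now $\psi^{u^\eps}=\psi e^{\theta D}$, where
\[
D:=\frac{\Delta r(T)}{\theta}+\Delta h+\int_0^T\Delta f\,dt,\qquad\|D\|_2\le C\eps.
\]
So $\psi^{u^\eps}\to\psi$ in probability, and also in $L^2$, because \eqref{moments} bounds $\psi^{u^\eps}$ in $L^4$. The inequality $|e^a-1-a|\le|a|\,|e^a-1|$ yields
\begin{equation}\label{linear}
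\big|J^\theta(u^\eps)-J^\theta(\bar u)-\theta E[\psi D]\big|\le|\theta|\,\|D\|_2\,\|\psi^{u^\eps}-\psi\|_2=o(\eps).
\end{equation}

\noindent
\emph{Step 2: an exact formula for $E[\psi D]$.} Introduce the Lagrangians
\begin{align*}
\cL(t,\eta,u)&:=K(t,\eta,u)+\lambda(t)\big(\phi(R)-m\big),\\
\Phi(\eta)&:=\psi\big(r/\theta+h(x,m)\big)+\kappa\big(\phi(R)-m\big).
\end{align*}
Equation \eqref{logadj} and the definitions of $\lambda$ and $\kappa$ say that
\begin{equation}\label{stationary}
dp=-\cL_R(t)\,dt+q\,dB,\qquad p(T)=-\Phi_R(T),\qquad E[\cL_m(t)]=E[\Phi_m(T)]=0.
\end{equation}
The multipliers $\lambda$ and $\kappa$ are deterministic, so the terms added in $\cL$ and $\Phi$ have mean zero along every controlled trajectory. Since $\Delta f(t)$ is $\cF_t$-measurable,
\[
E[\psi D]=E[\Delta\Phi]+E\int_0^Tv\,\Delta f\,dt.
\]
Apply It\^o's product rule to $\langle p,\Delta R\rangle$. The stochastic integrals are martingales, as $p,\Delta R\in\cS$, $q\in\cH$ and $\Sigma$ is bounded. Therefore
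\begin{align*}
-E\langle\Phi_R(T),\Delta R(T)\rangle
&=E\int_0^T\big\{\langle\Delta A,p\rangle+\tr(\Delta\Sigma^*q)-\langle\cL_R(t),\Delta R\rangle\big\}dt\\
&=E\int_0^T\big\{\Delta\cL+v\,\Delta f-\langle\cL_R(t),\Delta R\rangle\big\}dt.
\end{align*}
Because $\Delta m$ is deterministic, the last part of \eqref{stationary} lets us replace $R$ by $\eta$ in the two gradient terms. Eliminating $E\int_0^T v\,\Delta f\,dt$, we obtain
\begin{equation}\label{exact}
E[\psi D]=E\big[\Delta\Phi-\langle\Phi_\eta(T),\Delta\eta(T)\rangle\big]
-E\int_0^T\big\{\Delta\cL-\langle\cL_\eta(t),\Delta\eta(t)\rangle\big\}dt.
\end{equation}

\noindent
\emph{Step 3: the remainders.} The expression in braces in \eqref{exact} equals
\[
\delta K(t,u^\eps(t))+\int_0^1\langle w^\eps(s,t),\Delta\eta(t)\rangle\,ds,
\]
where
\[
w^\eps(s,t):=\cL_\eta\big(t,\bar\eta(t)+s\Delta\eta(t),u^\eps(t)\big)-\cL_\eta(t).
\]
We claim that $w^\eps\to0$ in $L^2(ds\,dt\,d\PP)$. The part coming from $K$ is dominated by $C(|p|+|q|+v)$. It tends to zero in measure, by \eqref{stab}, the continuity of $K_\eta$ in $\eta$, and the equality $u^\eps=\bar u$ off $I_\eps$. So it tends to zero in $L^2$. The other part is $\lambda(t)$ times
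\[
\nabla\phi\big(\bar R(t)+s\Delta R(t)\big)-\nabla\phi(\bar R(t)).
\]
For fixed $(s,t)$ this difference tends to zero in probability, and by \eqref{moments} it is bounded in $L^4(\PP)$ uniformly in $(s,t,\eps)$. Its $L^2(\PP)$ norm thus tends to zero boundedly. Since $\lambda\in L^2(0,T)$, the claim follows by dominated convergence.

By \eqref{stab} and the Cauchy--Schwarz inequality, the term containing $w^\eps$ contributes $o(\eps)$ to \eqref{exact}. The terminal term is $o(\eps)$ for the same reason: $\Phi_\eta(\bar\eta(T)+s\Delta\eta(T))-\Phi_\eta(T)\to0$ in $L^2(ds\,d\PP)$ by the argument just given, with $C\psi$ as dominating function and $\kappa$ in place of $\lambda$. Hence $E[\psi D]=-E\int_{I_\eps}\delta K(t,u^\eps(t))\,dt+o(\eps)$, and \eqref{linear} completes the proof.
\end{proof}

\subsection{Transformation of the adjoint process}

We now check that \eqref{adj} is \eqref{logadj} written in other variables.

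\begin{proof}[Proof of Lemma \ref{lem:adj}]
In any solution, $v^\theta$ is a local martingale in $\cS^2$ with terminal value $\psi$, so it is the positive uniformly integrable martingale $v$. By \eqref{MR}, $dv=\langle z,dB\rangle$ for a unique $z\in\cH$. The last line of \eqref{adj} therefore has the unique solution $v^\theta=v\in\cS$, $\ell=z/(\theta v)\in\cH$.

If $M>0$ and $dM=M\langle n,dB\rangle$, then It\^o's formula gives
\begin{equation}\label{rule}
dy=-g\,dt+z\,(dB-n\,dt)\quad\Longleftrightarrow\quad d(My)=-Mg\,dt+M(z+yn^*)\,dB.
\end{equation}
Take first $M=v$ and $n=\theta\ell$, and set
\[
\tilde p:=v\hat p,\qquad\tilde q:=v(\hat q+\theta\hat p\ell^*).
\]
Denote the rows of a matrix by a single subscript. Since $vH^\theta_\rho=\beta\tilde q_{11}$, the first line of \eqref{adj} is equivalent to
\begin{align*}
d\tilde p_1&=-\bar x\,E[vH^\theta_m]\,dt+\tilde q_1\big(dB-(\beta,0)^*dt\big),\\
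d\tilde p_2&=-\big(vH^\theta_x+\bar\rho\,E[vH^\theta_m]\big)dt+\tilde q_2\,dB.
\end{align*}
Next set
\[
p_1:=\bar\rho\tilde p_1,\qquad q_1:=\bar\rho\big(\tilde q_1+(\beta\tilde p_1,0)\big),\qquad p_2:=\tilde p_2,\qquad q_2:=\tilde q_2.
\]
By \eqref{rule} with $M=\bar\rho$ and $n=(\beta,0)^*$, the equation for $\tilde p_1$ is equivalent to $dp_1=-\bar\rho\bar x\,E[vH^\theta_m]\,dt+q_1\,dB$. As $\bar\rho\tilde q_{11}=q_{11}-\beta p_1$, the function $K$ formed with this pair $(p,q)$ satisfies
\[
vH^\theta_x=c_xp_2-vf_x+\beta_x(q_{11}-\beta p_1)+\alpha_xq_{21}+\sigma_xq_{22}=K_x.
\]
Since $\beta$ depends on neither $m$ nor $u$, we also have
\begin{equation}\label{dict}
vH^\theta_m=K_m,\qquad v(t)\,\delta H^\theta(t,u)=\delta K(t,u).
\end{equation}
The terminal condition becomes $p_1(T)=-\psi/\theta-\kappa\bar\rho(T)\bar x(T)$ and $p_2(T)=-\psi h_x(T)-\kappa\bar\rho(T)$. So the invertible substitution $(\hat p,\hat q)\mapsto(p,q)$ turns \eqref{adj} into \eqref{logadj}.

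Recall that $\bar\rho^{\pm1},v^{\pm1}\in\cS$ and $\ell\in\cH$. By H\"older's inequality, the substitution and its inverse map $\cS^k\times\cH^k$ into $\cS^j\times\cH^j$ whenever $1<j<k$. Lemma \ref{lem:log} thus provides a solution $(\hat p,\hat q)\in\cS\times\cH$, which in particular obeys \eqref{bounds}. The same lemma with exponent $3/2$ gives uniqueness under \eqref{bounds}.
\end{proof}

\subsection{The risk-sensitive maximum principle}\label{sec:smp}

\begin{proof}[Proof of Theorem \ref{thm}]
Only the inequality remains to be proved. Fix $u\in U$. Since $|\delta H^\theta(t,u)|\le C(1+|\hat p(t)|)$, optional projection gives an $\FF^Y$-progressive version of
\[
\gamma(t):=\theta\,E^\theta\big[\delta H^\theta(t,u)\,\big|\,\cF^Y_t\big].
\]
Given $\tau\in[0,T)$, let $u^\eps(t):=u$ if $t\in[\tau,\tau+\eps]$ and $\gamma(t)>0$, and let $u^\eps(t):=\bar u(t)$ otherwise. This control is admissible. The density of $\PP^\theta$ on $\cF_t$ is $v(t)/v(0)$, so optimality, Proposition \ref{prop} and \eqref{dict} give
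\[
0\le J^\theta(u^\eps)-J^\theta(\bar u)=-v(0)\int_\tau^{\tau+\eps}E^\theta[\gamma(t)^+]\,dt+o(\eps).
\]
By Lebesgue's differentiation theorem, $E^\theta[\gamma(\tau)^+]=0$ for almost every $\tau$. This is the asserted inequality for the chosen $u$, for either sign of $\theta$.

To make the exceptional sets independent of $u$, compute the conditional expectations from a regular conditional law of $(\bar x(t),\hat p_2(t))$ given $\cF^Y_t$. They are then continuous in $u$ by dominated convergence, and it suffices to use a countable dense subset of $U$.
\end{proof}

\section{Illustrative example: the order of the factors in the Hamiltonian}\label{sec:example}

We show that Theorem \ref{thm} fails if $p_2\ell_1$ is replaced by $p_1\ell_2$ in \eqref{ham}, as announced in Remark \ref{rem}. Take $\theta=1$, $T=2$, $x_0=1$, $U=\{0,1\}$, $\beta=\sigma=0$ and
\[
b=-u\,\one_{[0,1]}(t),\qquad f=(1+\mu)\,u\,\one_{[0,1]}(t),\qquad\alpha=\one_{(1,2]}(t)\sin x,
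\]
with $\mu>0$ chosen below. Let $h=h(x)$ be smooth and compactly supported, with $h(x)=x$ on $[-1,4]$. These data satisfy the assumptions of \cite{DT}.

Here $\rho\equiv1$ and $x(1)=1-\int_0^1u\,dt\in[0,1]$. For $a\in[0,1]$, the solution of $dZ^a=\sin(Z^a)\,dY$, $Z^a(0)=a$, is a martingale with values in $[0,\pi]$. Conditioning on $\cF_1$ gives
\[
J^1(u)=E[j(x(1))],\qquad j(a):=e^{(1+\mu)(1-a)}E\big[e^{Z^a(1)}\big].
\]
The function $j$ is continuous and $j(0)=e^{1+\mu}$. The value $j(1)$ does not depend on $\mu$, and exceeds $e$ by Jensen's inequality, since $Z^1(1)$ is not constant. Choose $\mu$ so small that $j(0)<j(1)$. Then $j$ attains its minimum on $[0,1]$ at some $a_*<1$, and $\bar u=\one_{[0,1-a_*]}$ is optimal.

Suppose that \eqref{adj}--\eqref{bounds} holds with the altered Hamiltonian. The variable $\psi$ is bounded and $\cF^Y_T$-measurable, so $v^\theta$ is bounded and $\ell_2=0$. Hence $y:=\hat p_2+1$ solves
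\[
dy=-\alpha_x\hat q_{21}\,dt+\hat q_2\,(dB-\ell\,dt),\qquad y(T)=0.
\]
Under $\PP^\theta$, the process $B-\int_0^\cdot\ell\,dt$ is a Brownian motion and \eqref{bounds} still holds. As $|\alpha_x|\le1$, It\^o's formula for $y^2$ gives $E^\theta[y(t)^2]\le\int_t^TE^\theta[y(s)^2]\,ds$. Thus $y=0$, that is, $\hat p_2\equiv-1$. On $[0,1]$ the Hamiltonian then equals $-\mu u$, so $\delta H^\theta(t,0)=\mu>0$ on $[0,1-a_*]$. This contradicts \eqref{VI}.

\end{document}
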